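\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\vol}{vol}

\title[Explicit sequences covering convex bodies]{Explicit sequences covering convex bodies uniformly:\\
the optimal exponent of isotropic discrepancy\\ in dimensions $d\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every fixed $d\ge 3$ we construct a deterministic sequence in $[0,1]^d$ whose first $N$ terms give the volume of every convex subset of the cube with error at most $N^{-2/(d+1)}$ times a polylogarithmic factor. By a theorem of Schmidt the exponent cannot be improved. The $N$th term is computed in time polynomial in $\log N$. For $d\ge5$ it is given by a closed formula, while for $d=3,4$ one auxiliary polynomial is found by a short search. As a consequence, any convex body in $\R^d$ can be covered uniformly at this rate without randomness. All constants, and the powers of the logarithm, depend on $d$ only.
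\end{abstract}

\maketitle

\section{Introduction}

This paper deals with generating points that cover a convex body uniformly. The usual tool is a random walk such as {\sl hit and run}. Collins, Kousha, Kulik, Szarek and \.Zyczkowski \cite{CKKSZ} derandomized this walk in part, by restricting it to finitely many directions. We ask how well a convex body can be covered with no randomness at all. Uniformity is measured by the {\bf isotropic discrepancy} (see \cite{Za})
$$
D(x_1,\ldots,x_N)=\sup_{K\subset[0,1]^d\ \text{convex}}\left|\frac{\#\{i\le N: x_i\in K\}}{N}-\vol K\right|.
$$

Schmidt \cite{Sch} proved that $D\ge c_dN^{-2/(d+1)}$ for any $N$ points. Up to logarithmic factors this order is attained by random constructions, as shown by Stute \cite{St} for $d\ge3$ and by Beck \cite{Be1} for $d=2$. The published explicit constructions known to us do not go beyond the order $N^{-1/d}$ of the ordinary grid. This is the bound proved for digital nets \cite{ABD,ZD}, and lattice point sets cannot do better \cite{PS}. The lack of an explicit construction of nearly optimal order is pointed out, for instance, in \cite[Chapter 6]{So}.

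Our main result, Theorem \ref{main} in Section 5, gives such a construction for every fixed $d\ge3$. It is a single infinite sequence with
$$
D(x_1,\ldots,x_N)\le C_d\,N^{-2/(d+1)}(\log N)^{40d^2}\qquad\text{for all }N\ge2,
$$
whose $N$th term is computed in time polynomial in $\log N$. The constants are very large, so the result is an asymptotic one.

We divide the cube into $n^d$ cells, and in each cell, regarded as a torus, we make $n$ equal steps in one direction. The direction is read off from the digits of the address of the cell (Section 2). Each such run is badly distributed with respect to some half--spaces. The point is that the normal of a convex surface turns too slowly to follow these half--spaces from cell to cell. Sections 3 and 4 contain the geometric and the analytic part of this argument. They are combined in Section 5, and Section 6 applies the result to arbitrary convex bodies.

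Several ingredients are classical. Runs in a typical direction, and typically rotated lattices, have polylogarithmic error for boxes and for polytopes, respectively \cite{Be2,BCT}. Generating vectors built digit by digit appear in the theory of extensible lattice rules \cite{HN}. Our use of Gaussian sums over lattices follows Banaszczyk \cite{Ba}. What we add is the coupling of the digits of the direction to the digits of the position. It allows an average along an arbitrary convex surface to replace the average over a random direction.

\section{Balanced systems of directions}

Throughout, $d\ge3$ is fixed and $k=d-1$. The letter $C$ and the symbol $O(\cdot)$ refer to constants depending on $d$ only. For an integer $J\ge2$ we put
\begin{equation}\label{par}
b=J^{12d},\qquad n=b^J,\qquad p=\text{the least prime}\ge J^3b,\qquad \tau=p/b .
\end{equation}
Thus $J^3\le\tau\le2J^3$ and $J\le\log n\le CJ^2$. The set of digits is $\cD=\{0,\ldots,b-1\}^d$. We identify $\F_p^d$ with $\{0,\ldots,p-1\}^d$.

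{\bf Definition}. A {\bf test set} is an intersection of $\cD$ with an axis--parallel box and two half--spaces which has at most $p\,b^{d-2}$ elements. A map $h:\cD\to\F_p^d$ is {\bf balanced} if
\begin{equation}\label{bal}
\#\{u\in U:\ m\cdot h(u)=y\}\ \le\ \frac{\#U}{p}+b^{d-9/4}
\end{equation}
for every test set $U$, every $m\in\F_p^d\setminus\{0\}$ and every $y\in\F_p$.

We also identify $\F_p^d$ with the field $\F_{p^d}$, using the power basis of the lexicographically first monic irreducible polynomial of degree $d$. Every polynomial over this field then defines a map $\cD\to\F_p^d$.

\begin{lemma}\label{hash}
There is an integer $q=q(d)$ such that the following holds for all large $J$.
\begin{enumerate}[(i)]
\item Some polynomial of degree less than $q$ is balanced, and the lexicographically first one can be found in time $J^{O(1)}$.
\item If $d\ge5$, then $h(u)=u^2$ is balanced.
\end{enumerate}
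\end{lemma}

\begin{proof}
Let $V$ be the intersection of $\cD$ with a half--space. The inequalities $v\cdot u\le s$ for $u\in V$ and $v\cdot u\ge s+1$ for $u\in\cD\setminus V$ define a nonempty polyhedron of pairs $(v,s)$ which contains no line. Taking a vertex and using Cramer's rule, we see that $V=\{u\in\cD:v\cdot u\le s\}$ with integers $v_1,\ldots,v_d,s$ of size $b^{O(1)}$. Hence there are $b^{O(1)}$ conditions (\ref{bal}), and they can be listed in time $b^{O(1)}$.

(i) Let $q$ be even and choose a polynomial $h$ of degree less than $q$ uniformly at random. Its values are uniform and $q$--wise independent. The left side $Z$ of (\ref{bal}) is therefore a sum of $q$--wise independent indicators, with mean $\#U/p\le b^{d-2}$. Expanding the $q$th power gives $\mathbb E(Z-\mathbb EZ)^q\le C_q\,b^{(d-2)q/2}$. So (\ref{bal}) fails with probability at most $C_q\,b^{-(d/2-5/4)q}\le C_q\,b^{-q/4}$. For $q$ large enough all conditions hold together with positive probability. There are $p^{dq}=J^{O(1)}$ candidates, and each is checked in time $J^{O(1)}$.

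(ii) For $m\ne0$ the function $Q(u)=m\cdot u^2$ equals ${\rm Tr}(\mu u^2)$ for some $\mu\neq0$, so it is a nondegenerate quadratic form over $\F_p$. Its complete Gauss sums, with any linear term, have modulus $p^{d/2}$. On an interval in $\{0,\ldots,p-1\}$ consider the function $e^{2\pi i\zeta u}$, $\zeta\in\R$, extended by zero. It is a combination of characters of $\F_p$ with coefficients of total modulus $O(\log p)$. Consequently
$$
\Big|\sum_{u\in\text{box}}e^{2\pi i(Q(u)/p+\zeta\cdot u)}\Big|\le Cp^{d/2}(\log p)^d\qquad\text{for all }\zeta\in\R^d
$$
and every box in $\cD$. Each half--space condition says that an integer $v\cdot u$ lies in an interval of length $b^{O(1)}$. Its indicator is thus a superposition of functions $e^{2\pi i\zeta\cdot u}$ of total weight $O(\log b)$. Detecting the equation $Q(u)=y$ by additive characters, we find that the left side of (\ref{bal}) differs from $\#U/p$ by at most
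$$
Cp^{d/2}(\log p)^{d+2}\le Cb^{d/2+1/8}(\log b)^{d+2}.
$$
For $d\ge5$ we have $d/2+1/8<d-9/4$, which proves (ii).
\end{proof}

In Sections 3 and 4 the integer $J$ is large and $h$ is balanced. A {\bf block} of level $j\in\{0,\ldots,J\}$ is a closed cube
$$
B=\sum_{i=1}^ju_ib^{-i}+[0,r_j]^d,\qquad u_1,\ldots,u_j\in\cD,\qquad r_j=b^{-j}.
$$
For $j<J$ its {\bf children} $B_u$, $u\in\cD$, are obtained by appending the digit $u_{j+1}=u$. We attach to $B$ the integer vector
\begin{equation}\label{aB}
a_B=\sum_{i=1}^jh(u_i)\,p^{\,i-1}.
\end{equation}
The blocks of level $J$ are called {\bf cells}. The {\bf direction} of a cell $B$ is $\alpha_B=a_B/p^J$.

\section{Convex surfaces and blocks}

Call a convex set $K\subset\R^d$ {\bf regular} if $K=\{y+t\xi:\ y\in\xi^\perp,\ t\le\phi(y)\}$, where $\xi$ is a unit vector and $\phi$ is smooth, strictly concave and $2\sqrt d$--Lipschitz. We shall see in Section 5 that it is enough to treat such sets. In Sections 3 and 4 a regular set $K$ is fixed.

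Write $\sigma(B)$ for the area of $\partial K\cap B$. By strict concavity, $\partial K$ meets every hyperplane in a set of area zero. We use two standard facts. First, $\sigma(B)\le Cr^k$ for a cube $B$ of side $r$. Second, if an $l$--dimensional cube is divided into $T^l$ equal cubes, then the boundary of a convex set meets $O(T^{l-1})$ of them.

Let $\cB_j$ be the family of blocks of level $j$ which meet $\partial K$, so that $\#\cB_j\le Cr_j^{-k}$. For $B\in\cB_j$ choose a point $x_B\in\partial K\cap B$, and let $\nu_B$ be the outer unit normal at $x_B$. Let $B^*$ be the ball of radius $10d\,r_j$ concentric with $B$, and let $\omega_B$ be the diameter of the set of outer unit normals on $\partial K\cap B^*$. If $B'\in\cB_{j+1}$ is a child of $B$, then $\omega_{B'}\le\omega_B$ and $|\nu_{B'}-\nu_B|\le\omega_B$.

\begin{lemma}\label{curv}
For every $j$ we have $r_j^k\sum_{B\in\cB_j}\omega_B\le Cr_j$.
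\end{lemma}

\begin{proof}
Put $r=r_j$. Let $V$ be the projection of $B^*$ onto $\xi^\perp$, and $2V$ the concentric ball of twice the radius. By the Poincar\'e inequality, applied twice, and by concavity, there is an affine function $\ell$ with
$$
\int_{2V}|\phi-\ell|\le Cr^2\int_{2V}\|\nabla^2\phi\|\le Cr^2\int_{2V}(-\Delta\phi).
$$
A concave function $g$ satisfies $\sup_V|\nabla g|\le Cr^{-k-1}\int_{2V}|g|$, see \cite[Section 6.3]{EG}. Apply this to $g=\phi-\ell$. Since the normal is a Lipschitz function of $\nabla\phi$, we get $\omega_B\le Cr^{1-k}\int_{2V}(-\Delta\phi)$.

If $y\in2V$, then $B$ lies within distance $Cr$ of the point $y+\phi(y)\xi$. So the balls $2V$ have bounded overlap. They lie in a ball of radius $C$, over which the integral of $-\Delta\phi$ is at most $C$ by the divergence theorem.
\end{proof}

We give a block $B\in\cB_j$ the {\bf weight}
$$
w(B)=\sigma(B)+r_j^k/J,
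$$
and we put $w(B)=0$ for blocks which miss $\partial K$. For $B\in\cB_j$, both $w(B)$ and the total weight of the children of $B$ are at most $Cr_j^k$. We call $B$ {\bf flat} if $\omega_B\le b^{-6}$. The next lemma says that inside a flat block the next digit of the direction behaves as if it were random. It will be used $J$ times in succession, so we can only afford to lose a factor $1+C/J$.

\begin{lemma}\label{child}
Let $B\in\cB_j$ be flat, $j<J$. Let $m\in\F_p^d\setminus\{0\}$, $y\in\F_p$ and $Y=\{u\in\cD:m\cdot h(u)=y\}$. Then
$$
\sum_{u\in Y}w(B_u)\ \le\ \frac{1+C/J}{p}\;w(B).
$$
\end{lemma}

\begin{proof}
Rescale so that $B=[0,b]^d$ and $B_u=u+[0,1]^d$. Then $w(B)=\sigma(B)+b^k/J$, and $w(B_u)=\sigma(B_u)+1/J$ when $B_u$ meets $\partial K$. It suffices to prove
\begin{align}
\#\{u\in Y:B_u\cap\partial K\ne\emptyset\}&\le\frac Cp\Big(\sigma(B)+\frac{b^k}{J^2}\Big),\label{c1}\\
\sum_{u\in Y}\sigma(B_u)&\le\frac1p\Big(\sigma(B)+\frac{Cb^k}{J^2}\Big).\label{c2}
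\end{align}
The only property of $Y$ we use is (\ref{bal}), and the family of test sets is invariant under the symmetries of the cube. So we may assume that the last coordinate of $\nu_B$ is positive and largest in modulus. Write $x=(x',x_d)$.

The tangent hyperplane $\Pi$ at $x_B$ is the graph of an affine function $\ell(x')$ with $|\nabla\ell|\le\sqrt d$. All points of $\partial K\cap B^*$ belong to the upper boundary of $K$, which is the graph of a concave function $f(x')$. As long as this graph stays in $B^*$, we have $|\nabla f-\nabla\ell|\le Cb^{-6}$, and so its slope is at most $2\sqrt d$. Following segments from $x_B'$, we see that $f$ is defined on the whole base $[0,b]^k$ and that its graph over the base stays in $B^*$. On the base we thus have
\begin{equation}\label{fl}
|\nabla f-\nabla\ell|\le Cb^{-6},\qquad|f-\ell|\le Cb^{-5}.
\end{equation}

Divide the base into $J^{2k}$ closed cubes of side $b/J^2$, called tiles. If a subset $R$ of the base is a difference of two convex sets, then the tiles meeting $R$ have total $k$--volume at most $\vol_kR+Cb^k/J^2$. We shall apply (\ref{bal}) to $O(J^{2k})$ sets with $O(b^k)$ elements each. This size is below $p\,b^{d-2}$. By (\ref{par}) and $2k+5\le3d$, the total additive error is of order
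\begin{equation}\label{err}
J^{2k}b^{d-9/4}\le\frac{2b^k}{pJ^2}.
\end{equation}

The projection of $\partial K\cap B$ onto the base is $R=\{f\ge0\}\setminus\{f>b\}$, and $\vol_kR\le\sigma(B)$. If $B_u$ meets $\partial K$, then it lies over a tile $Z$ meeting $R$, and $|u_d-\ell(u')|\le C$. For a given $Z$ these conditions define a test set with at most $C\vol_kZ$ elements. Summing (\ref{bal}) over the tiles gives (\ref{c1}). For (\ref{c2}) we distinguish two cases.

Suppose that $|\nabla\ell|\ge b^{-2}$, and let $g(u)\le C$ be the area of $\Pi\cap B_u$. By (\ref{fl}), the projections of $\partial K\cap B_u$ and $\Pi\cap B_u$ differ only within two slabs of width $Cb^{-3}$, and the area elements differ by at most $Cb^{-6}$. Hence $\sum_{u\in\cD}|\sigma(B_u)-g(u)|\le Cb^{d-3}$. By Brunn's theorem, $g$ is a unimodal function of $\nu_B\cdot u$. So $\{u\in\cD:g(u)>t\}$ is a test set for every $t>0$. Integrating (\ref{bal}) over $t$ we obtain
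$$
\sum_{u\in Y}g(u)\le\frac1p\sum_{u\in\cD}g(u)+Cb^{d-9/4},
$$
and (\ref{c2}) follows from (\ref{err}).

Suppose that $|\nabla\ell|<b^{-2}$. Then $f$ varies by less than $1$ on the base, so $\partial K\cap B$ meets at most two of the layers $z\le x_d\le z+1$, $z\in\{0,\ldots,b-1\}$. Moreover $\sigma(B_u)\le1+1/b$ for all $u$. The set $R_z=\{z\le f\le z+1\}$ is a difference of two convex sets, and $\sum_z\vol_kR_z\le\sigma(B)$. The children in layer $z$ over a tile $Z$ form a test set with exactly $\vol_kZ$ elements. Summing (\ref{bal}) over the tiles meeting $R_z$, and over the two layers, gives (\ref{c2}).
\end{proof}

\section{Gaussian sums, general setup}

For $s>0$ and a positive definite $d\times d$ matrix $A$ we use the Gaussian densities
$$
\gamma_s(t)=s^{-1}e^{-\pi t^2/s^2}\quad\text{on }\R,\qquad\gamma_A(x)=(\det A)^{-1/2}e^{-\pi x\cdot A^{-1}x}\quad\text{on }\R^d.
$$
For a block $B$ of level $j$ define the lattice
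$$
\Gamma_B=\{(m_0,m)\in\Z\times\Z^d:\ m_0\equiv m\cdot a_B\ \ ({\rm mod}\ p^j)\},
$$
and for $s\ge1$ and $A\succeq I$ put
$$
S_B(s,A)=\sum_{(m_0,m)\in\Gamma_B,\ m\ne0}\gamma_s(m_0/\tau^j)\,\gamma_A(m).
$$

\begin{lemma}\label{mono}
We have $S_B(s,A)\le C$. If $A\succeq A'\succeq I$, then
$$
S_B(s,A)\le S_B(s,A')+2(\det A')^{-1/2}.
$$
\end{lemma}

\begin{proof}
For fixed $m$ the numbers $m_0/\tau^j$ form a progression of difference $b^j\ge1$, over which the sum of $\gamma_s$ is at most $1/s+b^{-j}\le2$. By Poisson summation, $\sum_m\gamma_A(m)=\sum_{x\in\Z^d}e^{-\pi x\cdot Ax}\le C$. This gives the first claim.

Now include the terms with $m=0$ in the sum. By Poisson summation, the full sum is a fixed multiple of the sum of $e^{-\pi s^2x_0^2-\pi x\cdot Ax}$ over a fixed lattice of points $(x_0,x)$. It therefore decreases as $A$ increases. For $A'$, the terms with $m=0$ contribute at most $2(\det A')^{-1/2}$.
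\end{proof}

Passing to the children of a flat block divides these sums by $b$ on average. We took $p$ much larger than $b$ in order to make the second term below negligible.

\begin{lemma}\label{aver}
If $B\in\cB_j$ is flat and $j<J$, then for $s\ge1$ and $A\succeq I$
$$
\sum_{u\in\cD}w(B_u)\,S_{B_u}(s,A)\le w(B)\left(\frac{1+C/J}{b}\,S_B(\tau s,A)+\frac Cp\,S_B\Big(s,I+\frac{2A}{p^2}\Big)\right).
$$
\end{lemma}

\begin{proof}
By (\ref{aB}), the pair $(m_0,m)$ belongs to $\Gamma_{B_u}$ if and only if it belongs to $\Gamma_B$ and
$$
m\cdot h(u)\equiv(m_0-m\cdot a_B)/p^j\pmod p.
$$
If $m\notin p\Z^d$, then by Lemma \ref{child} the children with this property have total weight at most $(1+C/J)w(B)/p$. Since $\gamma_s(m_0/\tau^{j+1})=\tau\gamma_{\tau s}(m_0/\tau^j)$ and $\tau/p=1/b$, these pairs give the first term.

The remaining pairs of $\Gamma_{B_u}$ have the form $(pm_0,pm)$ with $(m_0,m)\in\Gamma_B$. Clearly $\gamma_s(pm_0/\tau^{j+1})\le\gamma_s(m_0/\tau^j)$. Put $\tilde A=I+2A/p^2$ and let $\lambda$ be the largest eigenvalue of $A$. For $m\in\Z^d\setminus\{0\}$,
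$$
p^2\,m\cdot A^{-1}m\ge m\cdot\tilde A^{-1}m+\frac{p^2}{2\lambda},\qquad\frac{\det\tilde A}{\det A}\le C\Big(\frac1\lambda+\frac2{p^2}\Big).
$$
Hence
$$
\gamma_A(pm)\le C\Big(\frac1\lambda+\frac2{p^2}\Big)^{1/2}e^{-\pi p^2/(2\lambda)}\gamma_{\tilde A}(m)\le\frac Cp\,\gamma_{\tilde A}(m).
$$
Summing Lemma \ref{child} over $y$ shows that $\sum_uw(B_u)\le2w(B)$, and we obtain the second term.
\end{proof}

Finally we relate the sums to counting points. A {\bf parameter} is a triple $\theta=(s,G,t)$, where $s\ge1$, $G\succeq I$ is a diagonal matrix and $t\ge0$. We write $\{x\}$ for the coordinatewise fractional part of a vector $x$.

\begin{lemma}\label{four}
There are countably many parameters $\theta=(s,G,t)$ and numbers $\lambda_\theta\ge0$, depending only on $n$ and $d$, such that $\sum_\theta\lambda_\theta\le C(\log n)^{d+2}$ and
$$
\Big|\#\{0\le i<M:\{i\alpha_B\}\in H\}-M\vol(H\cap[0,1]^d)\Big|\le C+Cn\sum_\theta\lambda_\theta\,S_B(s,G+t^2\nu\nu^T)
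$$
for every cell $B$, every half--space $H$ with unit normal $\nu$ and every integer $0\le M\le n$.
\end{lemma}

\begin{proof}
The number of points equals
\begin{equation}\label{cnt}
\sum_{i\in\Z}\chi_0(i/n)\sum_{z\in\Z^d}F(i\alpha_B+z),\qquad F(x)=\chi_1(x_1)\cdots\chi_d(x_d)\,\chi_{d+1}(\nu\cdot x),
\end{equation}
where $\chi_0$ is the indicator of $[0,M/n)$, the functions $\chi_1,\ldots,\chi_d$ are indicators of $[0,1)$, and $\chi_{d+1}$ is the indicator of a subinterval of $[-\sqrt d,\sqrt d]$. Each indicator lies between two trapezoidal functions with values in $[0,1]$ and slopes $0,\pm n$, which differ from it on a set of length at most $2/n$. The lower one may be zero. It suffices to estimate (\ref{cnt}) when all $\chi_l$ are the upper, or all are the lower, trapezoids.

Put $\lambda_s=\min(1,n/s)$ for $s\in\{1,2,4,\ldots\}$, so that $\sum_s\lambda_s\le C\log n$. Then
$$
|\widehat{\chi_l}(\zeta)|\le C\min(1,|\zeta|^{-1},n\zeta^{-2})\le C\sum_s\lambda_s\gamma_s(\zeta),
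$$
as one sees from the term with the least $s\ge|\zeta|$. We have
$$
\widehat F(m)=\int_\R\widehat{\chi_{d+1}}(\zeta)\prod_{l=1}^d\widehat{\chi_l}(m_l-\zeta\nu_l)\,d\zeta,\qquad
\int_\R\gamma_t(\zeta)\prod_{l=1}^d\gamma_{s_l}(m_l-\zeta\nu_l)\,d\zeta=\gamma_{G+t^2\nu\nu^T}(m),
$$
where $G={\rm diag}(s_1^2,\ldots,s_d^2)$. Thus $|\widehat F|$ is bounded by a summable combination of Gaussian densities with matrices $\succeq I$. In particular $\sum_m|\widehat F(m)|<\infty$, and Poisson summation in $z$ and then in $i$ turns (\ref{cnt}) into
$$
\widehat F(0)\sum_i\chi_0(i/n)+n\sum_{m\ne0}\sum_{l\in\Z}\widehat F(m)\,\widehat{\chi_0}\big(n(l-m\cdot\alpha_B)\big).
$$
The first term is $M\vol(H\cap[0,1]^d)+O(1)$. In the second, $n(m\cdot\alpha_B-l)=m_0/\tau^J$ with $m_0=m\cdot a_B-lp^J$, so the sum runs over the pairs of $\Gamma_B$ with $m\neq 0$. The lemma follows with $\lambda_\theta=\lambda_s\lambda_{s_1}\cdots\lambda_{s_d}\lambda_t$.
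\end{proof}

\section{The sequence and its discrepancy}

\subsection{Description of the sequence}
For $J=2,3,\ldots$ perform the following stage, which produces $n^{d+1}$ points.

\begin{enumerate}[(i)]
\item Compute $b$, $n$ and $p$ from (\ref{par}).
\item If $d\ge5$, let $h(u)=u^2$. If $d=3,4$, let $h$ be the first balanced polynomial of degree less than $q$, or $h=0$ if there is none.
\item For $c\in\{0,\ldots,n-1\}^d$ write $c/n=\sum_{j=1}^Ju_jb^{-j}$ with $u_j\in\cD$, and put
\begin{equation}\label{pts}
x(c,i)=\frac1n\left(c+\Big\{\frac{i}{p^J}\sum_{j=1}^Jh(u_j)\,p^{\,j-1}\Big\}\right),\qquad 0\le i<n.
\end{equation}
\item Output these points in the lexicographic order of $(i,{\rm rev}(c_1),c_2,\ldots,c_d)$, where ${\rm rev}$ reverses the $J$ digits in base $b$.
\end{enumerate}

The point $x(c,i)$ lies in the cell $B(c)=(c+[0,1]^d)/n$, and the fractional part in (\ref{pts}) is $\{i\alpha_{B(c)}\}$.

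\subsection{Discrepancy with respect to the Lebesgue measure}
We first iterate Lemma \ref{aver}, for large $J$ and a regular set $K$. The difficulty is that the normal changes from child to child. We deal with it by keeping, in each block, only those frequencies at which the change is not yet visible.

For $B\in\cB_j$ let $L_B$ be the largest integer power of $2$ not exceeding $\min(n,1/(J\omega_B))$. Then $L_B$ takes $O(\log n)$ values, it does not decrease from a block to its children, and by Lemma \ref{curv}
\begin{equation}\label{Lsum}
r_j^k\sum_{B\in\cB_j}\frac1{L_B}\le r_j^k\sum_{B\in\cB_j}\Big(\frac2n+2J\omega_B\Big)\le CJr_j.
\end{equation}
For a parameter $\theta=(s,G,t)$ put
$$
T_B(\theta)=S_B\big(s,\ G+\min(t,L_B)^2\nu_B\nu_B^T\big),\qquad\Phi_j=\sup_\theta\sum_{B\in\cB_j}w(B)\,T_B(\theta).
$$

\begin{lemma}\label{rec}
We have $\Phi_J\le CJb^7/n$.
\end{lemma}

\begin{proof}
Fix $\theta=(s,G,t)$ and $j<J$, and put $\kappa=1+1/J$. Let $B\in\cB_j$ and let $B'\in\cB_{j+1}$ be a child of $B$. Set
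$$
t'=\min(t,L_B/\kappa),\qquad A=G+t'^2\nu_B\nu_B^T,\qquad A'=G+t'^2\nu_{B'}\nu_{B'}^T.
$$
The matrix in $T_{B'}(\theta)$ dominates $A'$. The two are equal unless $t'=L_B/\kappa$, and in that case $(\det A')^{1/2}\ge L_B/2$. By Lemma \ref{mono},
$$
T_{B'}(\theta)\le S_{B'}(s,A')+4/L_B.
$$
Since $t'|\nu_B-\nu_{B'}|\le1/J$, the norms $(x\cdot Ax)^{1/2}$ and $(x\cdot A'x)^{1/2}$ differ by at most $|x|/J$. Both are at least $|x|$. Thus $\kappa^{-2}A\preceq A'\preceq\kappa^2A$, and so $\gamma_{A'}\le\kappa^{2d}\gamma_{\kappa^2A}$ pointwise. We arrive at
\begin{equation}\label{freeze}
T_{B'}(\theta)\le\kappa^{2d}S_{B'}(s,\kappa^2A)+4/L_B,
\end{equation}
where the matrix $\kappa^2A=\kappa^2G+\min(\kappa t,L_B)^2\nu_B\nu_B^T$ is the same for all children.

If $B$ is flat, (\ref{freeze}) and Lemma \ref{aver} give
$$
\sum_{B'}w(B')T_{B'}(\theta)\le w(B)\Big(\frac{1+C/J}{b}\,T_B(\theta_1)+\frac Cp\,T_B(\theta_2)\Big)+\frac{Cr_j^k}{L_B},
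$$
with
$$
\theta_1=(\tau s,\ \kappa^2G,\ \kappa t),\qquad\theta_2=\big(s,\ I+2\kappa^2G/p^2,\ \sqrt2\min(\kappa t,L_B)/p\big).
$$
Here $\theta_1$ does not depend on $B$, and $\theta_2$ takes $O(\log n)$ values as $B$ varies. If $B$ is not flat, the first claim of Lemma \ref{mono} gives
$$
\sum_{B'}w(B')T_{B'}(\theta)\le Cr_j^k\le Cb^6r_j^k\omega_B.
$$
Summing over $B\in\cB_j$, and using Lemma \ref{curv} and (\ref{Lsum}), we obtain
$$
\Phi_{j+1}\le\Big(\frac{1+C/J}{b}+\frac{C\log n}{p}\Big)\Phi_j+Cb^6r_j.
$$
By (\ref{par}), $(\log n)/p\le C/(Jb)$. Hence $b^{j+1}\Phi_{j+1}\le(1+C/J)\,b^j\Phi_j+Cb^7$. As $\Phi_0\le C$, the claim follows after $J$ steps.
\end{proof}

For a convex set $K\subset\R^d$ we now add up the worst errors made in the individual cells at stage $J$:
$$
E(K)=\sum_c\ \max_{0\le M\le n}\Big|\#\{0\le i<M:x(c,i)\in K\}-Mn^d\vol(K\cap B(c))\Big|.
$$

\begin{proposition}\label{cells}
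For every $J\ge2$ and every convex set $K\subset\R^d$,
$$
E(K)\le Cn^{d-1}(\log n)^{85d+4}.
$$
\end{proposition}

\begin{proof}
Bounded values of $J$ are absorbed by the constant. So we may assume that $J$ is large, and then $h$ is balanced by Lemma \ref{hash}.

Suppose first that $K$ is regular. Only the cells $B\in\cB_J$ contribute to $E(K)$. On $K$ we have $\nu_B\cdot(x-x_B)\le0$. If $x\in B\setminus K$, then the point of $K$ nearest to $x$ lies in $B^*$, and the normal $\nu$ there satisfies $\nu\cdot(x-x_B)>0$. Hence $\nu_B\cdot(x-x_B)>-\sqrt d\,\omega_B/n$. Within $B$, the set $K$ thus lies between two half--spaces with normal $\nu_B$, whose difference occupies a fraction at most $C\omega_B$ of the cell.

Apply Lemma \ref{four} to these half--spaces. By Lemma \ref{mono} we have $S_B(s,G+t^2\nu_B\nu_B^T)\le T_B(\theta)+2/L_B$, and so
$$
E(K)\le C\sum_{B\in\cB_J}\Big(1+n\omega_B+n\sum_\theta\lambda_\theta\Big(T_B(\theta)+\frac1{L_B}\Big)\Big).
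$$
Since $w(B)\ge n^{-k}/J$, we have $\sum_BT_B(\theta)\le Jn^k\Phi_J$. Lemmas \ref{curv} and \ref{rec}, together with (\ref{Lsum}), now give
$$
E(K)\le Cn^kJ^2b^7(\log n)^{d+2}\le Cn^k(\log n)^{85d+4}.
$$

Now let $K$ be an arbitrary nonempty convex set. For every vector $e$,
$$
\mathbf 1_K=\mathbf 1_{K+[0,\infty)e}+\mathbf 1_{K-[0,\infty)e}-\mathbf 1_{K+\R e}.
$$
Applying this to the $d$ coordinate vectors in turn, we write $\mathbf 1_K$ as a signed sum of $3^d$ indicators of convex sets, each invariant under adding some orthant. By the triangle inequality we may assume that $K+O\subset K$ for an orthant $O$.

Let $-\xi$ be the unit vector on the diagonal of $O$, and put $\phi(y)=\sup\{t:y+t\xi\in K\}$ for $y\in\xi^\perp$. The orthant contains $z-\sqrt d\,|z|\xi$ for every $z$. So either $K=\R^d$ and $E(K)=0$, or $\phi$ is finite, concave and $\sqrt d$--Lipschitz. In the latter case $K$ lies between the open and the closed subgraph of $\phi$. These have the same volume in each cell, so it suffices to bound $E$ for both.

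Let $\phi_\eta$ be a mollification of $\phi$ at scale $\eta<1$. The functions $\phi_\eta-\eta\sqrt{1+|y|^2}\pm C\eta$ have regular subgraphs. If $C$ is large enough, then as $\eta\to0$ the indicators of these subgraphs converge pointwise on the unit cube to those of the closed and the open subgraph of $\phi$, respectively. The bound passes to the limit.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\ge3$ and let $x_1,x_2,\ldots$ be the sequence of Section 5.1. Then
$$
D(x_1,\ldots,x_N)\le C\,N^{-2/(d+1)}(\log N)^{40d^2}\qquad\text{for all }N\ge2.
$$
The point $x_N$ has rational coordinates, which can be computed from $N$ by a deterministic algorithm in time polynomial in $\log N$. The constant $C$ and the polynomial depend on $d$ only.
\end{theorem}

\begin{proof}
Let $K\subset[0,1]^d$ be convex. Consider the first $N'$ points of stage $J$, and write $N'=in^d+vn^k+v'$ with $0\le v<n$ and $0\le v'<n^k$. Discard the last $v'$ of them. There remain the first $i+1$ points of each cell with ${\rm rev}(c_1)<v$, and the first $i$ points of every other cell. Let $W$ be the union of the intervals $[c_1/n,(c_1+1)/n)$ with ${\rm rev}(c_1)<v$. The number of our $N'$ points lying in $K$ is
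$$
in^d\vol K+n^d\vol\big(K\cap(W\times[0,1]^k)\big)+O(E(K)+n^k).
$$
As for the van der Corput sequence, the set $\{c_1:{\rm rev}(c_1)<v\}$ is a disjoint union of at most $bJ$ residue classes modulo powers of $b$. Hence, for every interval $I\subset[0,1]$, the length of $W\cap I$ equals $v/n$ times the length of $I$, up to $O(bJ/n)$. Integrating over lines parallel to the first axis, we see that the middle term is $vn^k\vol K+O(bJn^k)$. By Proposition \ref{cells}, the number of points in $K$ is therefore
$$
N'\vol K+O\big(n^{d-1}(\log n)^{85d+4}\big).
$$

Write $n_J=J^{12dJ}$, and suppose that $x_N$ belongs to stage $J$. We may assume $J\ge3$. The error bounds of the stages grow at least geometrically, so the total error is $O(n_J^{d-1}(\log n_J)^{85d+4})$. Moreover $n_{J-1}^{d+1}\le N$, $n_J\le(eJ)^{12d}n_{J-1}$ and $J\le\log n_J\le C\log N$. The total error is thus at most
$$
CN^{(d-1)/(d+1)}(\log N)^{12d(d-1)+85d+4}.
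$$
For $d\ge3$ the last exponent is at most $40d^2$, which proves the discrepancy bound.

Given $N$, the numbers $J$, $i$, $c$ and the point (\ref{pts}) are obtained by arithmetic with integers of $O(\log N)$ digits. The prime $p$, the field $\F_{p^d}$ and the map $h$ are found in time $J^{O(1)}$, by Lemma \ref{hash}.
\end{proof}

\subsection{Nonuniform densities}
Proposition \ref{cells} allows us to stop the run at a different time in each cell. Let $\rho:[0,1]^d\to[0,1]$ be $L$--Lipschitz and put $\mu_c=n^{d+1}\int_{B(c)}\rho$. In each row of cells, with $c_2,\ldots,c_d$ fixed, let $\Sigma_c$ be the sum of $\mu_{c'}$ over $c'_1\le c_1$. Define $M_c=\lfloor\Sigma_c\rfloor-\lfloor\Sigma_c-\mu_c\rfloor$, so that $0\le M_c\le n$.

\begin{proposition}
For every $J\ge 2$ and every convex set $K\subset[0,1]^d$,
$$
\Big|\#\{(c,i):0\le i<M_c,\ x(c,i)\in K\}-n^{d+1}\int_K\rho\,\Big|\le Cn^{d-1}\big(L+(\log n)^{85d+4}\big).
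$$
\end{proposition}

\begin{proof}
Up to an error $E(K)$, the count equals $\sum_cM_cn^d\vol(K\cap B(c))$. The cells contained in $K$ are consecutive in each row, so the sum of $M_c-\mu_c$ over them has modulus at most $1$ per row. There are $O(n^{d-1})$ other cells meeting $K$. For each of them, $M_cn^d\vol(K\cap B(c))$ differs from $n^{d+1}\int_{K\cap B(c)}\rho$ by at most $1+L\sqrt d$.
\end{proof}

\section{Applications to convex bodies}

For a convex body $X\subset\R^d$ and points $y_1,\ldots,y_N\in X$ put
$$
D_X(y_1,\ldots,y_N)=\sup_{K\subset X\ \text{convex}}\left|\frac{\#\{i\le N:y_i\in K\}}N-\frac{\vol K}{\vol X}\right|.
$$
This quantity is invariant under nonsingular affine maps. As in \cite{CKKSZ}, John's theorem \cite{Jo} lets us obtain constants independent of the body. It provides an affine image of $X$ which lies in $[0,1]^d$ and contains a ball of radius $1/(2d)$.

\begin{corollary}\label{body}
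Let $d\ge3$ and let $X$ be a convex body in this position. Let $y_1,y_2,\ldots$ be the terms of the sequence of Theorem \ref{main} which lie in $X$. Then
$$
D_X(y_1,\ldots,y_N)\le C\,N^{-2/(d+1)}(\log N)^{40d^2}\qquad\text{for all }N\ge2,
$$
and $y_1,\ldots,y_N$ are found with $O(N)$ membership tests. The constants depend on $d$ only.
\end{corollary}

\begin{proof}
Let $y_N=x_M$ and $\delta=D(x_1,\ldots,x_M)$. Then $|N-M\vol X|\le M\delta$. Since $\vol X\ge1/C$, Theorem \ref{main} gives $N\le M\le CN$. For convex $K\subset X$, the number of points in $K$ differs from $M\vol K$ by at most $M\delta$. It therefore differs from $N\vol K/\vol X$ by at most $2M\delta$.
\end{proof}

The exponent is optimal for every $X$, by Schmidt's argument \cite{Sch}, which we recall. For large $N$ the ball inside $X$ has at least $N^{(d-1)/(d+1)}/C$ disjoint caps of volume $\vol X/(2N)$. Given any $N$ points, remove from the ball either all empty caps or all nonempty ones. The counting errors of the two resulting convex sets differ by at least half the number of caps. In particular no trajectory of hit and run, with any set of directions, improves on Corollary \ref{body} by more than a polylogarithmic factor.

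\subsection{Integration and concave densities}
Integrating over level sets, we see that the average of a quasi--concave function $f:X\to[0,1]$ over $y_1,\ldots,y_N$ differs from its mean over $X$ by at most $D_X(y_1,\ldots,y_N)$. This includes all log--concave functions bounded by $1$.

Let now $\psi$ be a continuous concave probability density on a convex body in $\R^{d-1}$. Apply Corollary \ref{body} to the region under its graph and drop the last coordinate. The resulting points approximate the $\psi$--measure of every convex set with error $O(N^{-2/(d+1)}(\log N)^{40d^2})$. For such a deterministic acceptance--rejection scheme, Zhu and Dick \cite{ZD} obtained the order $N^{-1/d}$ for boxes, using nets.

\subsection{Quantum states and bistochastic matrices}
Corollary \ref{body} applies to the density matrices of order $m\ge2$, where $d=m^2-1$, and to the bistochastic matrices of order $m\ge3$, where $d=(m-1)^2$. Both were considered in \cite{CKKSZ}. One deterministic sequence of states thus gives the relative volumes of all convex classes of states at once, among them the separable states and the states with positive partial transpose. For two qubits we have $d=15$, and the exponent is $1/8$ instead of the exponent $1/15$ of the grid.

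\section{Concluding Remarks}

In every fixed dimension $d\ge3$, randomness gains at most a polylogarithmic factor when a convex body has to be covered uniformly with respect to all its convex subsets. We have not optimized the power of the logarithm, which is much larger than in the random constructions. We do not know whether an explicit sequence can attain Schmidt's bound up to a constant.

The assumption $d\ge3$ is essential to Lemmas \ref{hash} and \ref{child}. A surface crossing a block meets about $b^{d-1}$ children, and these have to be shared almost equally among $p>b$ residue classes. For a curve in the plane this is impossible. In dimensions $3$ and $4$ balanced maps exist, but the estimate by Gauss sums is too weak to exhibit one. A formula for such a map would remove the search from these two cases as well.

Finally, our constants grow quickly with $d$. When the dimension is large, or only a few prescribed sets have to be measured, random sampling remains the appropriate method.

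\end{document}
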